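# Convergence of the Iterates of a Regularization Newton Method for Tame Monotone Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun's regularization Newton method for the nonlinear complementarity problem NCP($F$) contains an exponent $t\in[\frac12,1]$. For $t=\frac12$ and a monotone, Lipschitz continuous $C^1$ function $F$, its iterates are known to be bounded exactly when NCP($F$) is solvable. We ask whether they converge. We prove that for $t=\frac12$ the iterates have finite length, and hence converge to a solution, on every solvable monotone $C^1$ problem that is definable on balls in a polynomially bounded o-minimal structure. This covers analytic and semialgebraic $F$. We assume neither global Lipschitz continuity, a bounded solution set, nonsingularity nor strict complementarity. Two examples in $\mathbb R^3$ show that neither restriction can be dropped. For a monotone $C^\infty$ function built from $e^{-1/d}$, the iterates with $t=\frac12$ can accumulate on a whole circle. For each $t>\frac12$ they can tend to infinity on a solvable, monotone, Lipschitz, semialgebraic problem when the initial regularization parameter is small.

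**Key Words.** Nonlinear complementarity problem, Regularization, Generalized Newton method, O-minimal structure, Łojasiewicz inequality.

**AMS Classification.** 90C33, 65H10, 03C64.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable and monotone, that is, $(x-x')^T(F(x)-F(x'))\ge0$ for all $x,x'$. These assumptions are in force throughout. The problem NCP($F$) asks for a vector $x$ with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$
We write $\mathcal S$ for its solution set.

Tikhonov regularization replaces $F(x)$ by $F(x)+\varepsilon x$ and lets $\varepsilon$ decrease to zero; see Facchinei and Kanzow [7]. Sun [16] made $\varepsilon$ an unknown and took one damped Newton step in $(\varepsilon,x)$ per iteration. The step aims at a value of $\varepsilon$ proportional to the $2t$th power of the residual. For $t=\frac12$ and Lipschitz continuous $F$, he proved that the iterates are bounded if and only if $\mathcal S\neq\emptyset$ [16, Theorem 4.3]. His theorem on convergence of the whole sequence needs a nonsingularity condition, which makes the solution unique. Since the method was designed for singular problems, it is natural to ask whether the iterates settle on one solution when $\mathcal S$ is a continuum.

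Convergence without uniqueness is known for other algorithms. Solodov and Svaiter [15] obtain it by adding a projection step that reduces the distance to every solution; see also [8] and [19]. Dan, Yamashita and Fukushima [6] work within the proximal point method. Among smoothing methods, that of Huang [9] is globally convergent on solvable monotone problems and finds a maximally complementary solution. That of Huang, Qi and Sun [10] generates a convergent sequence when $F$ is affine and some accumulation point is strictly complementary.

These arguments do not cover the method of [16], whose line search only watches the residual. Nor does the convergence of the exact Tikhonov path help. The iterates solve the regularized problem with a residual of order $\varepsilon$, which allows them to stay at a distance of order one from that path.

We prove the following for the unmodified method. Call $F$ *tame* if its restriction to each ball is definable in a polynomially bounded o-minimal structure.

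* If $t=\frac12$, $F$ is tame and $\mathcal S\ne\emptyset$, then $\sum_k\|x^{k+1}-x^k\|<\infty$ for every starting point and all admissible parameters (Theorem 4.1). The norm of the limit takes only finitely many values as the starting point varies (Theorem 4.2). It need not be the least norm of a solution (Example 5.1).
* For $t=\frac12$, convergence on all solvable definable problems holds in an o-minimal structure if and only if the structure is polynomially bounded (Theorem 5.1 and Corollary 5.1).
* In Sun's boundedness theorem the Lipschitz hypothesis can be deleted (Theorem 4.1), but $t=\frac12$ cannot be replaced by any larger value (Theorem 5.2).

To our knowledge, convergence of the iterates of this method to a nonisolated solution of a nonlinear problem has not been established before.

Finite length is usually derived from the Kurdyka–Łojasiewicz inequality for an objective function [1], [2], [11], and our final summation follows that scheme. Here $F$ need not be a gradient, and the Newton matrices may have inverses of size $1/\varepsilon$. The new observation is that the Newton direction equals a positive multiple of $-Jx$, where $J$ is a firmly nonexpansive matrix, plus a small remainder. Thus $\frac12\|x\|^2$ decreases up to summable errors, although the line search never evaluates it. We prove a Łojasiewicz inequality for this function in which $J^Tx$ replaces the gradient.

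Differentiation along definable curves, our main tool, is used in a related way in [11] and by Bolte, Daniilidis and Lewis [3]. Spirals produced by flat functions are classical for nonconvex gradient flows (see [1]). Bolte and Pauwels [4] constructed $C^k$ convex functions with nonconvergent Newton flows.

Section 2 collects preliminary facts. Section 3 recalls the algorithm and analyzes its search direction. Section 4 proves convergence, Section 5 contains the examples, and Section 6 concludes.

All vector norms are Euclidean, and matrix norms are the induced ones. We write $F'(x)$ for the Jacobian and $\partial$ for Clarke's generalized Jacobian [5]. A positive semidefinite matrix need not be symmetric.

## 2. Some Preliminaries

Let $\psi(a,b):=\sqrt{a^2+b^2}-a-b$ be the Fischer–Burmeister function. For $z=(\varepsilon,x)\in\mathbb R\times\mathbb R^n$ put
$$y:=F(x)+\varepsilon x,\qquad G_i(z):=\psi(x_i,y_i),\qquad H(z):=(\varepsilon,G(z)).$$
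Then $H(z)=0$ exactly when $\varepsilon=0$ and $x\in\mathcal S$. By Tseng [17],
$$|\min\{a,b\}|\le(2+\sqrt2)\,|\psi(a,b)|. \tag{2.1}$$
For a fixed $\kappa\in(0,1)$ define
$$\mathcal K:=\{(\varepsilon,x)\mid 0<\varepsilon\le1,\ \|G(\varepsilon,x)\|\le\varepsilon/\kappa\}.$$

The first result removes the Lipschitz condition from [16, Proposition 2.2].

**Proposition 2.1.** *If $\mathcal S\ne\emptyset$, then $\mathcal K$ is bounded.*

*Proof.* Fix $x^*\in\mathcal S$. Let $(\varepsilon,x)\in\mathcal K$, $r:=\min\{x,y\}$ and $\tilde x:=x^*+r$. By (2.1), $\|r\|\le4\varepsilon/\kappa$. The vectors $x-r$ and $y-r$ are nonnegative and orthogonal, and so are $x^*$ and $F(x^*)$. Hence
$$(x-\tilde x)^T(y-r-F(x^*))\le0.$$
We have
$$y-r-F(x^*)=[F(x)-F(\tilde x)]+\varepsilon(x-\tilde x)+[F(\tilde x)-F(x^*)+\varepsilon\tilde x-r].$$
Monotonicity therefore gives
$$\varepsilon\|x-\tilde x\|\le\|F(\tilde x)-F(x^*)\|+\varepsilon\|\tilde x\|+\|r\|.$$
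The point $\tilde x$ lies in the ball of radius $4/\kappa$ about $x^*$, on which $F$ is Lipschitz continuous. So the right-hand side is at most a constant times $\varepsilon$. $\square$

**Definition 2.1.** An *o-minimal structure* is a sequence of Boolean algebras of subsets of $\mathbb R^m$, $m\ge1$, whose members are called *definable*, with the following properties. It contains the semialgebraic sets and is closed under products and coordinate projections. Every definable subset of $\mathbb R$ is a finite union of points and intervals.

A function is definable if its graph is. The structure is *polynomially bounded* if each definable function $\mathbb R\to\mathbb R$ is $O(s^N)$ as $s\to+\infty$ for some $N$. We call $F$ *tame* if its restriction to each closed ball is definable in some polynomially bounded o-minimal structure.

Semialgebraic functions, real analytic functions and continuous subanalytic functions are tame. Real powers may also be used; see [13], [18]. Sets described by first-order formulas in definable data are definable. We need the following facts.

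**Lemma 2.1.** *Fix an o-minimal structure.*

(i) [18] *A definable function $\phi:(0,s_0)\to\mathbb R$ is $C^1$, monotone and of constant sign on some interval $(0,s_1)$, and its derivative there is definable.*

(ii) [18] *If $\{X_s\}_{0<s<s_0}$ is a definable family of nonempty sets, there is a definable map $p$ with $p(s)\in X_s$.*

(iii) [14] *If the structure is not polynomially bounded, then $\exp:\mathbb R\to\mathbb R$ is definable. If it is polynomially bounded, then each $\phi$ as in* (i) *either vanishes near $0$ or satisfies $\phi(s)\sim cs^r$ as $s\downarrow0$, with $c\ne0$ and $r\in\mathbb R$.*

Suppose that the structure is polynomially bounded and that $\phi:(0,s_0)\to\mathbb R^m$ is definable and bounded. Apply (iii) to the components of $\phi'$. Boundedness of $\phi$ forces every exponent to exceed $-1$. Hence there is an $\eta\in(0,1)$ with
$$\|\phi'(s)\|\le s^{\eta-1}\quad\text{for all small }s>0. \tag{2.2}$$

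## 3. The Regularization Newton Method

**Algorithm 3.1** (Sun [16]).

Step 0. Take $\bar\varepsilon>0$ and $\gamma\in(0,1)$ with $\kappa:=\gamma\bar\varepsilon<1$. Take $\delta\in(0,1)$, $\sigma\in(0,\frac12)$, $t\in[\frac12,1]$ and $x^0\in\mathbb R^n$. Set $z^0:=(\bar\varepsilon,x^0)$ and $k:=0$.

Step 1. At $z^k=(\varepsilon_k,x^k)$ put $h_k:=\|H(z^k)\|$ and $\theta_k:=\kappa\min\{1,h_k^{2t}\}/\varepsilon_k$.

Step 2. For some $V_k\in\partial H(z^k)$, solve
$$H(z^k)+V_k\Delta z^k=(\theta_k\varepsilon_k,0). \tag{3.1}$$

Step 3. Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ with
$$\|H(z^k+\alpha\Delta z^k)\|^2\le[1-2\sigma(1-\kappa)\alpha]\,h_k^2. \tag{3.2}$$

Step 4. Set $z^{k+1}:=z^k+\alpha_k\Delta z^k$, increase $k$ by one and return to Step 1.

**Lemma 3.1** [16, Proposition 3.4 and Theorem 4.1]. *Algorithm 3.1 generates an infinite sequence with $\varepsilon_k>0$, $0<\theta_k\le1$ and $h_k\to0$.*

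The first row of (3.1) gives
$$\varepsilon_{k+1}=[1-\alpha_k(1-\theta_k)]\,\varepsilon_k. \tag{3.3}$$
Put $\hat\sigma:=\sigma(1-\kappa)$. By (3.2), $h_{k+1}^r\le(1-r\hat\sigma\alpha_k)h_k^r$ for $0<r\le1$. Therefore
$$r\hat\sigma\,\alpha_kh_k^r\le h_k^r-h_{k+1}^r\qquad\text{and}\qquad\sum_k\alpha_kh_k^r<\infty. \tag{3.4}$$

A *state* is a tuple $p=(\varepsilon,x,A,B)$ with $\varepsilon>0$, $A=\operatorname{diag}(a_i)$, $B=\operatorname{diag}(b_i)$ and $(-a_i,-b_i)\in\partial\psi(x_i,y_i)$ for each $i$. The last condition means that
$$(1-a_i,\,1-b_i)=\frac{(x_i,y_i)}{\sqrt{x_i^2+y_i^2}}\quad\text{if }(x_i,y_i)\ne0,$$
and that $(1-a_i,1-b_i)$ lies in the closed unit disk otherwise. In particular $a_i,b_i\ge0$ and $a_i+b_i\ge2-\sqrt2$. Put
$$W:=A+B(F'(x)+\varepsilon I).$$
By the chain rule [5], the last $n$ rows of $V_k$ are $-(Bx\ \ W)$ for some state $p_k=(\varepsilon_k,x^k,A_k,B_k)$.

**Proposition 3.1.** *For every state, $W$ is nonsingular. Define*
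$$J:=\varepsilon W^{-1}B,\qquad q:=W^{-1}(G(\varepsilon,x)+\varepsilon Bx).$$
*Then, for all $v\in\mathbb R^n$,*
$$\max\{\|Jv\|^2,\|J^Tv\|^2\}\le v^TJv, \tag{3.5}$$
*and*
$$\varepsilon W^{-1}=\big[\varepsilon I+J(I-F'(x)-\varepsilon I)\big](A+B)^{-1}. \tag{3.6}$$
*If $J_k$ and $q_k$ belong to the state $p_k$, then*
$$\Delta x^k=-\theta_kJ_kx^k+q_k. \tag{3.7}$$

*Proof.* Suppose that $Wd=\varepsilon Bv$, and put $d':=(F'(x)+\varepsilon I)d-\varepsilon v$. Then $a_id_i+b_id_i'=0$, so $d_id_i'\le0$ for each $i$. Since $F'(x)$ is positive semidefinite, summing over $i$ gives $\|d\|^2\le v^Td$. The case $v=0$ shows that $W$ is nonsingular.

In general we obtain $\|Jv\|^2\le v^TJv$. This holds for all $v$ if and only if $\|2J-I\|\le1$, a condition unchanged by transposition. This proves (3.5).

Multiplying the bracket in (3.6) on the left by $W$ gives $\varepsilon(A+B)$, which proves (3.6). Finally, (3.1) reads $\Delta\varepsilon=-(1-\theta)\varepsilon$ and
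$$W\Delta x=G+(1-\theta)\varepsilon Bx, \tag{3.8}$$
which is (3.7). $\square$

For the rest of this section, suppose that $F$ is tame and $\mathcal S\ne\emptyset$. Let $\mathcal P$ be the set of states with $(\varepsilon,x)\in\mathcal K$, and put $g:=G/\varepsilon$. By Proposition 2.1, only the restriction of $F$ to one ball is involved. So $\mathcal P$ and the maps $g,J,q$ on it are definable in a polynomially bounded structure.

On $\mathcal P$ the quantities $x$, $g$, $F'(x)$, $J$ and $(A+B)^{-1}$ are bounded. By (3.6), there is a constant $C$ such that, on $\mathcal P$ and for all $v$,
$$\|\varepsilon W^{-1}\|\le C,\qquad|x^T\varepsilon W^{-1}v|\le C(\varepsilon+\|J^Tx\|)\|v\|. \tag{3.9}$$
In particular, $q=\varepsilon W^{-1}(g+Bx)$ is bounded on $\mathcal P$.

**Lemma 3.2.** *Along any definable curve $p:(0,s_0)\to\mathcal P$ we have, for all small $s$,*
$$\dot x=-\frac{\dot\varepsilon}{\varepsilon}\,q-\varepsilon W^{-1}\dot g, \tag{3.10}$$
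*where the dot denotes $d/ds$.*

*Proof.* By Lemma 2.1(i), all quantities are $C^1$ for small $s$, and each pair $(x_i,y_i)$ vanishes either identically or nowhere. In both cases $\dot G_i=-a_i\dot x_i-b_i\dot y_i$. Since $\dot y=(F'(x)+\varepsilon I)\dot x+\dot\varepsilon x$ and $G=\varepsilon g$, we get
$$\dot\varepsilon g+\varepsilon\dot g=-W\dot x-\dot\varepsilon Bx.$$
Now multiply by $W^{-1}$. $\square$

We use this identity twice. The first application shows that the remainder in (3.7) is small.

**Proposition 3.2.** *There are a rational $\nu\in(0,1)$ and an $\varepsilon_*>0$ such that $\|q\|\le\varepsilon^\nu$ for all states in $\mathcal P$ with $\varepsilon\le\varepsilon_*$.*

*Proof.* Let $\omega(s)$ be the supremum of $\|q\|$ over the states in $\mathcal P$ with $\varepsilon=s$, and let $\omega(s):=0$ if there are none. This function is finite and definable. If it vanishes near $0$, we are done.

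Otherwise Lemma 2.1 gives, for small $s$, a definable curve in $\mathcal P$ with $\varepsilon(s)=s$ and $\|q(s)\|\ge\omega(s)/2$. The functions $x(s)$ and $g(s)$ are bounded. By (3.10), (3.9) and (2.2),
$$\omega(s)\le2s(\|\dot x\|+C\|\dot g\|)\le2(1+C)s^\eta$$
for some $\eta\in(0,1)$ and all small $s$. Any rational $\nu\in(0,\eta)$ will do. $\square$

The second application is the Łojasiewicz inequality.

**Proposition 3.3.** *For each $\ell\in\mathbb R$ there are $\mu\in(0,1)$ and $s_*>0$ with the following property. If $p\in\mathcal P$ and $s:=\frac12\|x\|^2-\ell$ satisfies $\varepsilon^{\nu/2}\le s\le s_*$, then*
$$\|J^Tx\|\ge s^\mu.$$

*Proof.* For $s>0$ consider the definable family
$$\mathcal P_s:=\{p\in\mathcal P\mid\tfrac12\|x\|^2=\ell+s,\ \varepsilon^\nu\le s^2\}.$$
If $\mathcal P_s$ is empty for all small $s$, there is nothing to prove. Otherwise it is nonempty for all small $s$. Let $m(s)$ be the infimum of $\|J^Tx\|$ over $\mathcal P_s$. Choose a definable curve $p(s)\in\mathcal P_s$ along which $\|J^Tx\|\le m(s)+s$.

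The derivative of $\varepsilon(s)^\nu$ has a limit in $[-\infty,\infty]$ as $s\downarrow0$. Since $0<\varepsilon(s)^\nu\le s^2$, this limit is $0$ by the Mean Value Theorem. Proposition 3.2 then gives
$$\frac{|\dot\varepsilon|}{\varepsilon}\|q\|\le|\dot\varepsilon|\,\varepsilon^{\nu-1}\to0.$$
Differentiate $\frac12\|x\|^2=\ell+s$. Using (3.10), (3.9), the bound $\varepsilon\le s$, and (2.2) for $g$, we find
$$1=x^T\dot x\le o(1)+C(m(s)+2s)s^{\eta-1}=o(1)+Cm(s)s^{\eta-1}.$$
Thus $m(s)\ge s^{1-\eta}/(2C)$ for small $s$, and any $\mu\in(1-\eta,1)$ will do. $\square$

## 4. Global Convergence

**Theorem 4.1.** *Let $F$ be monotone and continuously differentiable, and let $\{z^k\}$ be generated by Algorithm 3.1 with $t=\frac12$.*

(i) *If $\mathcal S=\emptyset$, then $\|x^k\|\to\infty$. If $\mathcal S\ne\emptyset$, then $\{x^k\}$ is bounded.*

(ii) *If $\mathcal S\ne\emptyset$ and $F$ is tame, then $\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a point of $\mathcal S$.*

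*Proof.* Since $h_k\to0$, all accumulation points of $\{x^k\}$ lie in $\mathcal S$. For large $k$ we have $\theta_k=\kappa h_k/\varepsilon_k\le1$, and hence
$$\kappa h_k\le\varepsilon_k\le h_k\le1,\qquad\kappa\le\theta_k\le1,\qquad z^k\in\mathcal K. \tag{4.1}$$
Together with Proposition 2.1, this proves (i).

For (ii), we consider only large $k$. Then $p_k\in\mathcal P$, and $\|q_k\|\le h_k^\nu$ by Proposition 3.2. Put $D_k:=(x^k)^TJ_kx^k$. By (3.7) and (3.5),
$$\|x^{k+1}-x^k\|\le\alpha_k\theta_k\sqrt{D_k}+\alpha_kh_k^\nu. \tag{4.2}$$
Since $\alpha_k\theta_k\le1$, (3.5) also gives
$$\|x^k-\alpha_k\theta_kJ_kx^k\|^2\le\|x^k\|^2-\alpha_k\theta_kD_k.$$
As $\{x^k\}$ is bounded, there is a constant $C_1$ with
$$\tfrac12\|x^{k+1}\|^2\le\tfrac12\|x^k\|^2-\tfrac12\alpha_k\theta_kD_k+C_1\alpha_kh_k^\nu.$$

Let $C_2:=(C_1+1)/(\nu\hat\sigma)$. By (3.4), the sequence $\frac12\|x^k\|^2+C_2h_k^\nu$ decreases strictly to a limit $\ell$. Define
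$$s_k:=\tfrac12\|x^k\|^2-\ell,\qquad E_k:=s_k+C_2h_k^\nu.$$
Then $E_k>0$, $E_k\downarrow0$ and
$$\alpha_k\theta_kD_k\le2(E_k-E_{k+1}). \tag{4.3}$$
Take $\mu$ and $s_*$ from Proposition 3.3 for this $\ell$. For large $k$ we have $s_k\le s_*$ and $C_2h_k^\nu\le h_k^{\nu/2}$. There are two cases.

(a) $s_k\ge h_k^{\nu/2}$. Then $E_k\le2s_k$ and $s_k\ge\varepsilon_k^{\nu/2}$. By (3.5) and Proposition 3.3,
$$\sqrt{D_k}\ge\|J_k^Tx^k\|\ge(E_k/2)^\mu.$$
So (4.3) gives
$$\alpha_k\theta_k\sqrt{D_k}\le4\,\frac{E_k-E_{k+1}}{E_k^\mu}.$$

(b) $s_k<h_k^{\nu/2}$. Then $E_k\le2h_k^{\nu/2}$. From $2\sqrt{D_k}\le D_k/\sqrt{E_k}+\sqrt{E_k}$ and (4.3) we get
$$\alpha_k\theta_k\sqrt{D_k}\le\frac{E_k-E_{k+1}}{E_k^{1/2}}+\alpha_kh_k^{\nu/4}.$$

For $0<r<1$, concavity gives
$$\frac{E_k-E_{k+1}}{E_k^r}\le\frac{E_k^{1-r}-E_{k+1}^{1-r}}{1-r}.$$
By this and (3.4), the bounds in (a) and (b) are summable. Hence so is the right-hand side of (4.2). $\square$

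**Theorem 4.2.** *Under the assumptions of Theorem 4.1*(ii), *the norm of $\lim_kx^k$ belongs to a finite set that depends only on $F$ and $\kappa$.*

*Proof.* Let $\mathcal L$ be the set of limits of $\frac12\|x\|^2$ along sequences in $\mathcal P$ with $\varepsilon\to0$ and $J^Tx\to0$. This set is definable. For any $\ell$, Proposition 3.3 shows that $\mathcal L$ misses an interval $(\ell,\ell+s_*)$. So $\mathcal L$ contains no interval, and is therefore finite.

By (3.3) and (4.1), $\varepsilon_{k+1}\ge[1-(1-\kappa)\alpha_k]\varepsilon_k$ for large $k$. Since $\varepsilon_k\to0$, this forces $\sum_k\alpha_k=\infty$. On the other hand, $\sum_k\alpha_kD_k<\infty$ by (4.1) and (4.3). Thus $\|J_k^Tx^k\|^2\le D_k\to0$ along a subsequence, and $\lim_k\frac12\|x^k\|^2\in\mathcal L$. $\square$

## 5. Sharpness of the Results

All the examples have their iterates inside the positive orthant, where the Newton equation takes a simple form. We drop the index $k$ and write $h:=\|H(z)\|$. A subscript $+$ refers to the point $z+\Delta z$, so that $\varepsilon_+=\theta\varepsilon$.

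**Lemma 5.1.** *Suppose that $x_i>0$ and $|y_i|\le x_i$ for all $i$. Then $|G_i+y_i|\le y_i^2/(2x_i)$, and*
$$F(x)+(F'(x)+\varepsilon I)\Delta x+\theta\varepsilon x=-Q(x+\Delta x), \tag{5.1}$$
*where $Q$ is diagonal and $0\le Q_{ii}\le2y_i^2/x_i^2$.*

*Proof.* We have $G_i+y_i=\sqrt{x_i^2+y_i^2}-x_i\in[0,y_i^2/(2x_i)]$. It follows that $a_i\le y_i^2/(2x_i^2)$. Also $b_i\ge1-1/\sqrt2>\frac14$. Substitute the identity $G=-(Ax+By)$ into (3.8) and put $Q:=B^{-1}A$. $\square$

We first show that the limit in Theorem 4.1 can differ from the limit of the Tikhonov path.

**Example 5.1.** Let $n=1$ and $F(x):=\max\{x-1,0\}^2$, so that $\mathcal S=[0,1]$. Take $t=\frac12$ and $\sigma\le\frac25$. Let $\eta>0$ be small, $x^0:=1+\eta$ and $\bar\varepsilon\le\eta^3$.

Suppose that $x=1+d$ with $0<d\le\eta$ and $\varepsilon\le\eta d^2$, as is true initially. Lemma 5.1 gives $h=(1+O(\eta))d^2$ and $d_+=(\frac12+O(\eta))d$. Hence $\varepsilon_+=\kappa h\le\eta d_+^2$. Then $h_+^2\le h^2/5$, so the full step is accepted. By induction $x^k\to1$, the solution of largest norm.

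In the next two theorems $n=3$. We use orthonormal coordinates $x=(w,u)\in\mathbb R^2\times\mathbb R$ with $u=(x_1+x_2+x_3)/\sqrt3$, and we write the values of $F$ in the same coordinates. The original components satisfy
$$x_i\ge u/\sqrt3-\|w\|. \tag{5.2}$$
The values of $\bar\varepsilon$ and $\gamma$ in the first theorem are those used in the computations of [16].

**Theorem 5.1.** *Let $t=\frac12$, $\bar\varepsilon=1$ and $\gamma=\frac15$. There are a monotone, Lipschitz continuous $C^\infty$ function $F:\mathbb R^3\to\mathbb R^3$ and a point $x^0$ with the following properties. The function $F$ is definable in every o-minimal structure that defines $\exp$. The set $\mathcal S$ is a closed disk. For all admissible $\sigma$ and $\delta$, the accumulation points of $\{x^k\}$ form the boundary circle of this disk.*

*Proof. The function.* Let $R:=\frac1{10}$, let $d_0>0$ be small, and put $L:=e^{1/d_0}$. Write $r:=\|w\|$, $d:=r-R$ and $\hat w:=w/r$. Let $\hat w^\perp$ be $\hat w$ rotated through a right angle. For $d>0$ put
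$$\phi(r):=Le^{-1/d},\qquad\chi(r):=\frac{d}{(1+d)^2}\,\phi(r),$$
and put $\phi=\chi=0$ for $d\le0$. Define
$$F(w,u):=\big(\phi\,\hat w+\chi\,\hat w^\perp,\ L^2(u-L)\big),$$
where the first block is zero for $r\le R$. This function is $C^\infty$. In the frame $(\hat w,\hat w^\perp)$, the Jacobian of its first block is
$$\begin{pmatrix}\phi'&-\chi/r\\ \chi'&\phi/r\end{pmatrix},\qquad\phi'=\phi/d^2.$$
The entries are bounded, so $F$ is Lipschitz continuous. For $d>0$,
$$|\chi'-\chi/r|\le\frac{(1+2d)\,\phi}{d(1+d)^2}\le\frac{2\phi}{d\sqrt r}=2\sqrt{\phi'\phi/r}.$$
So the Jacobian is positive semidefinite and $F$ is monotone.

The zeros of $F$ form the disk $\{r\le R,\ u=L\}$, which lies in the open orthant by (5.2). If $x^*$ is in this disk and $x\in\mathcal S$, monotonicity gives $(x^*)^TF(x)\le0$, so $F(x)=0$. Thus $\mathcal S$ is this disk.

*An invariant region.* Let $y_u:=L^2(u-L)+\varepsilon u$ and $\lambda:=\phi/\varepsilon$. We show by induction that all steps are full and that all iterates satisfy
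$$0<d\le d_0,\qquad1\le\lambda\le1.85,\qquad|y_u|\le\varepsilon d. \tag{5.3}$$
Choose $x^0$ with $d=d_0$ and $y_u=0$. Then $\lambda=1$ initially. The constants in $O(\cdot)$ below are absolute, and $d_0$ is taken small in terms of them.

At a point satisfying (5.3) with $0<\varepsilon\le1$, we have $\varepsilon/L\le e^{-1/d}\le d^2$ and $|u-L|\le2\varepsilon/L$. Hence $x_i\ge L/2$ and $\|y\|=\varepsilon(\lambda+R+O(d))$. By Lemma 5.1, $\|Q\|=O(\varepsilon^2/L^2)$ and
$$h=\varepsilon\Big(\sqrt{1+(\lambda+R)^2}+O(d)\Big). \tag{5.4}$$
At the initial point, $h\ge1$ and $\theta=\frac15$. At later iterates $\varepsilon\le\frac15$, so $h<1$ and $\theta=h/(5\varepsilon)$. In either case
$$\tfrac15\le\theta\le1,\qquad3.3\le\lambda/\theta\le5. \tag{5.5}$$

The matrix $F'(x)+Q$ is positive semidefinite, and $F(x)+\theta\varepsilon x+Qx=O(\varepsilon L)$. So (5.1) gives $\|\Delta x\|=O(L)$. The right-hand side of (5.1) is therefore $O(\varepsilon^2/L)=O(\varepsilon d^2)$.

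The last row of (5.1) now yields $\Delta u=O(\varepsilon/L)=O(d^2)$, and then
$$(y_u)_+=-(1-\theta)\varepsilon\Delta u+O(\varepsilon d^2)=O(\varepsilon d^2). \tag{5.6}$$
Write $\Delta w=d^2\xi\,\hat w+d\zeta\,\hat w^\perp$. Divide the $\hat w$ row of (5.1) by $\varepsilon$ and the $\hat w^\perp$ row by $\varepsilon d$. Up to errors $O(d)$ in the coefficients and right-hand sides, we obtain
$$\lambda\xi=-\lambda-\theta R,\qquad\lambda\xi+(1+\lambda/R)\zeta=-\lambda.$$
Hence
$$\xi=-1-\frac{\theta R}{\lambda}+O(d),\qquad\zeta=\frac{\theta R^2}{\lambda+R}+O(d). \tag{5.7}$$
From $r_+^2=(r+d^2\xi)^2+d^2\zeta^2$ we get
$$\frac1{d_+}=\frac1d+\omega+O(d),\qquad\omega:=1+\frac{\theta R}{\lambda}-\frac{\theta^2R^3}{2(\lambda+R)^2}\in[1,1.1]. \tag{5.8}$$

Thus $0<d_+<d$ and $\lambda_+=(\lambda/\theta)e^{-\omega}+O(d)$. We have $3.3e^{-1.1}>1.09$ and $5/e<1.84$. By (5.5) and (5.6), it follows that $z+\Delta z$ satisfies (5.3). Then (5.4) gives $h_+^2\le5\varepsilon_+^2\le h^2/5$. Since $1-2\sigma(1-\kappa)>\frac15$, the full step is accepted. This completes the induction.

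*The limit set.* By (5.8), $d_k$ lies between two positive multiples of $1/(k+1)$. Also $u_k\to L$. At step $k$ the polar angle of $w$ increases by
$$\arctan\frac{d_k\zeta_k}{r_k+d_k^2\xi_k}.$$
By (5.5) and (5.7), this lies between two positive multiples of $d_k$. These increments tend to zero and have infinite sum. So the accumulation points are exactly the points of the circle $\{r=R,\ u=L\}$. $\square$

**Corollary 5.1.** *For an o-minimal structure the following are equivalent.*

(i) *The structure is polynomially bounded.*

(ii) *For every definable monotone $C^1$ function $F$ with $\mathcal S\neq\emptyset$, every sequence generated by Algorithm 3.1 with $t=\frac12$ converges.*

*Proof.* Theorem 4.1 shows that (i) implies (ii). If (i) fails, then $\exp$ is definable by Lemma 2.1(iii), and Theorem 5.1 shows that (ii) fails. $\square$

Finally we turn to the exponent $t$.

**Theorem 5.2.** *For each $t\in(\frac12,1]$ there are a monotone, Lipschitz continuous, semialgebraic $C^1$ function $F:\mathbb R^3\to\mathbb R^3$ with $\mathcal S\ne\emptyset$, a point $x^0$ and a number $\hat\varepsilon>0$ with the following property. Whenever $\bar\varepsilon\le\hat\varepsilon$ and $\sigma\le\frac25$, Algorithm 3.1 takes only full steps and $\|x^k\|\to\infty$ at a geometric rate.*

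*Proof. The exponents.* Choose $c_0>0$ and $\tau_0$ with $e^{-2t}(1+c_0)^2<\tau_0<e^{-1}$. For an integer $m\ge2$ put $m_1:=m$, $m_2:=m+1$ and $\rho_i:=1-1/m_i$. Take $m$ so large that $\rho_i^{m_i+1}>\tau_0$ for $i=1,2$. Note that
$$\tfrac14\le\rho_1^{m_1}<\rho_2^{m_2}<e^{-1}. \tag{5.9}$$
By (5.9), the linear forms $l_1/m_1+l_2/m_2$ and $l_1\log\rho_1+l_2\log\rho_2$ are independent. So there are rationals $l_1,l_2$ for which
$$c:=1-l_1/m_1-l_2/m_2\qquad\text{and}\qquad\tau:=\rho_1^{l_1}\rho_2^{l_2}$$
are close enough to $c_0$ and $\tau_0$ that
$$c>0,\qquad e^{-2t}(1+c)^2<\tau<\min_i\rho_i^{m_i+1}. \tag{5.10}$$

*The function.* Let $M:=\max\{|l_1|,|l_2|,m+2\}$ and $K:=2M^2$. For $w_1,w_2>0$ put
$$v_0:=w_1^{l_1}w_2^{l_2},\qquad\frac1v:=\frac1{v_0}+K\big(1+w_1^{-m_1-1}+w_2^{-m_2-1}\big),$$
and put $v:=0$ elsewhere. On the open quadrant,
$$\frac{w_i\partial_iv}{v}=l_i\frac v{v_0}+(m_i+1)\frac{Kv}{w_i^{m_i+1}}\in[-M,M],\qquad Kv\le\min\{1,w_i^{m_i+1}\}. \tag{5.11}$$
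Hence $v\le\min\{1,w_1^2,w_2^2\}$ and $|\partial_iv|\le M\sqrt v$. So $v$ is $C^1$ on $\mathbb R^2$ with bounded gradient.

Let $\pi_j(s)$ equal $0$ for $s\le0$, $s^j$ for $0\le s\le1$, and $1+j(s-1)$ for $s\ge1$. Let $\Psi(u)$ equal $1/u$ for $u\ge1$ and $2-1/(2-u)$ for $u\le1$. Define
$$F(w,u):=\big(\pi_{m_1}(w_1),\ \pi_{m_2}(w_2),\ -v(w)\Psi(u)-\pi_2(2-u)\big).$$
This function is semialgebraic and $C^1$, with bounded Jacobian. The point $(w,u)=(0,2)$ solves NCP($F$).

The last diagonal entry of $F'$ is $T:=-v\Psi'(u)+\pi_2'(2-u)\ge0$. Outside the open quadrant, $F'$ is diagonal with nonnegative entries. Inside it, $F'$ is positive semidefinite provided that
$$\Psi^2\sum_{i=1}^2\frac{(\partial_iv)^2}{\pi_{m_i}'(w_i)}\le4T.$$
By (5.11), $w_i^2\pi'_{m_i}(w_i)\ge Kv$, so the sum is at most $2M^2v/K=v$. For $u\ge1$ we have $\Psi^2v=-v\Psi'\le T$. For $u\le1$ we have $\Psi^2v\le4$ and $T\ge2$. Thus $F$ is monotone.

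*An invariant region.* Put $P:=\|(w_1^{m_1},w_2^{m_2})\|$. For small $\eta>0$ consider the conditions
$$0<w_i\le\tfrac12,\quad u\ge4,\quad v_0\le\eta w_i^{m_i+1},\quad u^2P^{2t}\le\eta v_0,\quad0<\varepsilon\le P^{2t}, \tag{5.12}$$
where $i=1,2$. The constants in $O(\cdot)$ below depend only on $m$, $l_1$ and $l_2$.

Under (5.12) we have $P^2\le P^{2t}\le\eta v_0/u^2\le\eta^2P$. Also $x_i\ge u/4$ by (5.2), and $\|y\|=(1+O(\eta))P$. So Lemma 5.1 applies and gives
$$h=(1+O(\eta))P,\qquad\varepsilon+\|Q\|=O(\eta v_0/u^2). \tag{5.13}$$
Moreover $v=(1+O(\eta))v_0$, and $w_i\partial_iv/v=l_i+O(\eta)$ by (5.11).

Write $\Delta w_i=\xi_iw_i$ and $\Delta u=\xi_3u$. By (5.1) and (5.13),
$$F(x)+F'(x)\Delta x=O(\eta v_0/u)(1+\|\xi\|).$$
Divide the three rows by $w_1^{m_1}$, $w_2^{m_2}$ and $v/u$, respectively. We find that
$$1+m_1\xi_1,\qquad1+m_2\xi_2,\qquad\xi_3-1-l_1\xi_1-l_2\xi_2$$
are all $O(\eta)(1+\|\xi\|)$. For small $\eta$ this implies $\|\xi\|=O(1)$, and then
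$$(w_i)_+=(\rho_i+O(\eta))w_i,\qquad u_+=(1+c+O(\eta))u,\qquad(v_0)_+=(\tau+O(\eta))v_0.$$

Fix $\eta$ sufficiently small. Then $u_+\ge(1+c/2)u$, and $P/5\le P_+\le P/e$ by (5.9). By (5.10), the first four conditions in (5.12) hold at $z+\Delta z$. If $\kappa\le\frac1{100}$, then the last one holds too, because
$$\varepsilon_+=\kappa h^{2t}\le\kappa(10P_+)^{2t}\le P_+^{2t}.$$
By (5.13), $h_+^2\le(e^{-2}+O(\eta))h^2\le h^2/5$. So the full step is accepted when $\sigma\le\frac25$.

*The starting point.* Take $u=4$ and $w_i=\rho_i^N$. Then $v_0=\tau^N$ and $P\le\sqrt2\,e^{-N}$. By (5.10), the first four conditions in (5.12) hold for large $N$. With this value of $P$, put $\hat\varepsilon:=\min\{P^{2t},\frac1{100}\}$. Then $z^0$ satisfies (5.12) and $\kappa\le\frac1{100}$. By induction, $u_k\ge4(1+c/2)^k$. $\square$

## 6. Conclusions

For $t=\frac12$ and tame monotone $C^1$ data, solvability alone makes the iterates of the regularization Newton method converge. No projection step or other safeguard has to be added. The reason is that the linearized Tikhonov term makes each Newton step a descent step for the norm of $x$, up to a summable error. The theorem extends neither to o-minimal structures that define the exponential function nor to any $t>\frac12$.

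Two questions remain. The function in Theorem 5.2 is not analytic, and we do not know whether the iterates converge for analytic monotone $F$ when $t>\frac12$. We also do not know whether Theorem 4.1(ii) holds for the nonmonotone line searches used in [16, Section 6] and [12], since our proof relies on (3.4).

## References

1. P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, *SIAM Journal on Optimization*, 16 (2005), 531–547.
2. H. Attouch, J. Bolte and B.F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, *Mathematical Programming*, 137 (2013), 91–129.
3. J. Bolte, A. Daniilidis and A. Lewis, Tame functions are semismooth, *Mathematical Programming*, 117 (2009), 5–19.
4. J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization, *Mathematical Programming*, 195 (2022), 553–603.
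5. F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
6. H. Dan, N. Yamashita and M. Fukushima, A superlinearly convergent algorithm for the monotone nonlinear complementarity problem without uniqueness and nondegeneracy conditions, *Mathematics of Operations Research*, 27 (2002), 743–753.
7. F. Facchinei and C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, *SIAM Journal on Control and Optimization*, 37 (1999), 1150–1161.
8. D. Han, A truly globally convergent feasible Newton-type method for mixed complementarity problems, *Journal of Computational Mathematics*, 22 (2004).
9. Z.-H. Huang, Locating a maximally complementary solution of the monotone NCP by using non-interior-point smoothing algorithms, *Mathematical Methods of Operations Research*, 61 (2005), 41–55.
10. Z.-H. Huang, L. Qi and D. Sun, Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP, *Mathematical Programming*, 99 (2004), 423–441.
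11. K. Kurdyka, On gradients of functions definable in o-minimal structures, *Annales de l'Institut Fourier*, 48 (1998), 769–783.
12. L.-Y. Lu, W.-Z. Gu and W. Wang, A regularization semismooth Newton method for $P_0$-NCPs with a non-monotone line search, *Numerical Mathematics: Theory, Methods and Applications*, 5 (2012), 186–204.
13. C. Miller, Expansions of the real field with power functions, *Annals of Pure and Applied Logic*, 68 (1994), 79–94.
14. C. Miller, Exponentiation is hard to avoid, *Proceedings of the American Mathematical Society*, 122 (1994), 257–259.
15. M.V. Solodov and B.F. Svaiter, A truly globally convergent Newton-type method for the monotone nonlinear complementarity problem, *SIAM Journal on Optimization*, 10 (2000), 605–625.
16. D. Sun, A regularization Newton method for solving nonlinear complementarity problems, *Applied Mathematics and Optimization*, 40 (1999), 315–339.
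17. P. Tseng, Growth behavior of a class of merit functions for the nonlinear complementarity problem, *Journal of Optimization Theory and Applications*, 89 (1996), 17–37.
18. L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Mathematical Journal*, 84 (1996), 497–540.
19. X. Xiao, Y. Li, Z. Wen and L. Zhang, A regularized semi-smooth Newton method with projection steps for composite convex programs, *Journal of Scientific Computing*, 76 (2018), 364–389.
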